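\documentclass[10pt,a4paper]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Parameter-Free Proximal Acceleration beyond $\sqrt{L/\mu}$\\ by Matrix Backtracking and Twin Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Free-FISTA algorithm of Aujol, Calatroni, Dossal, Labarri\`ere and Rondepierre minimizes a convex composite function $F=f+h$ with quadratic growth in $\mathcal O(\sqrt{L/\mu}\,\log(1/\varepsilon))$ iterations, without knowing the smoothness constant $L$ or the growth parameter $\mu$. We show that, under the same assumptions and with the same oracles, $\sqrt{L/\mu}$ can be replaced by the least integer $n\ge1$ such that $\sum_i\log_+(\lambda_i/(\mu n^2))\le n$. Here the $\lambda_i$ are the eigenvalues of any matrix $M$ that bounds the curvature of $f$. This integer is at most $1+\sqrt{L/\mu}$, at most $1+(\tr M/\mu)^{1/3}$, and polylogarithmic in $L/\mu$ for geometrically decaying spectra. The bound counts every gradient of $f$ \emph{and every evaluation of the Euclidean proximal operator of $h$}, which is the only access to $h$. The method is deterministic and knows none of $M$, $\mu$ and $\min F$. Its linear rate is optimal among deterministic methods up to a constant for polynomially decaying spectra, and up to a factor $\log(L/\mu)$ in general.
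\end{abstract}

\section{Introduction}

Many problems in imaging and statistics take the form
\begin{equation}\label{eq:pb}
\min_{x\in\R^N}F(x):=f(x)+h(x),
\end{equation}
where $f$ is convex with an $L$-Lipschitz gradient and $h$ is convex, proper and lower semicontinuous. The reference method is FISTA \cite{BT}, whose iterations cost one gradient of $f$ and one proximal step on $h$. We write $X^*\neq\emptyset$ for the solution set and $F^*$ for the optimal value, and we suppose that $F$ grows at least like $\frac\mu2d(\cdot,X^*)^2$.

When $L$ and $\mu$ are known, periodic restarts of FISTA give an error $\mathcal O(e^{-K\sqrt{\mu/L}\,T})$ after $T$ iterations with $K=1/e$ \cite{NNG}. A constant momentum gives $K$ close to $1/2$ for ill-conditioned problems \cite{HB}. The need to know $\mu$ was removed in various ways by Fercoq and Qu \cite{FQ}, Alamo et al.\ \cite{AKL}, and Renegar and Grimmer \cite{RG}. Aujol et al.\ \cite{Free} dispense with both constants. Their main theorem states that Free-FISTA, started at $r_0$, makes the composite gradient mapping smaller than $\varepsilon$ within
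\begin{equation}\label{eq:free}
\mathcal O\left(\sqrt{\frac L\mu}\left(1+\log_+\frac{L(F(r_0)-F^*)}{\varepsilon^2}\right)\right)
\end{equation}
iterations, where $\log_+a=\log\max(1,a)$. More recently, Wu and Grimmer \cite{WG}, Jiang, Tang and Zhang \cite{JTZ} and Kuruzov et al.\ \cite{Kur} have extended parameter-free guarantees to wider classes of smoothness and growth. Under the assumptions above, all these bounds keep the factor $\sqrt{L/\mu}$.

This factor reflects only the largest curvature of $f$. On unconstrained quadratics, conjugate gradients do much better when few eigenvalues are large \cite{AL}. Liu et al.\ \cite{Liu} prove nearly tight bounds of this type for quadratics, and obtain extensions to smooth objectives with a Lipschitz Hessian. The same regularity underlies the quasi-Newton acceleration of Jiang and Mokhtari \cite{JM}. Without it, cutting planes can exploit a small ambient dimension; see Bubeck and Lee \cite{BL} and the recent work \cite{AllDim}.

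Problem \eqref{eq:pb} presents a further obstacle. A method that learns a metric from $f$ normally needs the proximal operator of $h$ in that metric. For a rank-$k$ correction of the identity, this is a $k$-dimensional problem \cite{BFO}, to be solved again at every step by repeated calls to $\prox_h$. Saving gradients in this way does not improve \eqref{eq:free}, which bounds the calls to both oracles.

\medskip

In this paper we replace $\sqrt{L/\mu}$ in \eqref{eq:free} by a spectral quantity $n_M(\mu)$, for both oracles at once and with no additional assumption. To our knowledge, no such bound was available for \eqref{eq:pb}, even with known parameters. The method maintains two inscribed ellipsoids. The first localizes a better point. The second lies in the dual space and supplies the vector that replaces $\nabla f$ in the Forward-Backward step. Thanks to it, one Euclidean proximal step per iteration is enough. The gain is in oracle complexity: each iteration solves auxiliary convex programs, and our absolute constant is much larger than that of \cite{Free}.

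\section{Preliminaries and notations}

For a symmetric matrix $G\succeq0$ we write $\|v\|_G^2=\langle Gv,v\rangle$. The Bregman divergence of $f$ is $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. As in \cite{Free}, we set
\[
T_\tau(x)=\prox_{\tau h}(x-\tau\nabla f(x)),\qquad g_\tau(x)=\frac{x-T_\tau(x)}\tau .
\]
An \emph{oracle call} returns either $(f(x),\nabla f(x))$ for a chosen $x$, or $(u,h(u))$ with $u=\prox_{\tau h}(v)$ for chosen $v$ and $\tau>0$.

\begin{definition}[The classes $\mathcal H_M$ and $\mathcal G^2_\mu$]
Let $M\succeq0$. The function $F=f+h$ satisfies $\mathcal H_M$ if $h$ is convex, proper and lower semicontinuous, $f$ is convex and differentiable, and
\[
D_f(x,y)\le\tfrac12\|x-y\|_M^2\qquad\text{for all }x,y\in\R^N.
\]
It satisfies $\mathcal G^2_\mu$, with $\mu>0$, if $X^*\ne\emptyset$ and $F(x)-F^*\ge\frac\mu2d(x,X^*)^2$ for all $x$.
\end{definition}

We denote by $L=\lambda_1\ge\dots\ge\lambda_N$ the eigenvalues of $M$, and put $\lambda_i=0$ for $i>N$. The smoothness assumption of \cite{Free} is $\mathcal H_M$ with $M=LI$. Our algorithm does not depend on $M$, so its guarantees hold for all admissible matrices simultaneously.

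\begin{lemma}\label{lem:coco}
Under $\mathcal H_M$, the vector $d=\nabla f(x)-\nabla f(y)$ satisfies $dd^\top\preceq2D_f(x,y)M$ and $dd^\top\preceq\langle d,x-y\rangle M$.
\end{lemma}

\begin{proof}
For $v\in\R^N$ and $t\in\R$,
\[
0\le D_f(x-tv,y)=D_f(x-tv,x)-t\langle d,v\rangle+D_f(x,y)\le\tfrac{t^2}2\|v\|_M^2-t\langle d,v\rangle+D_f(x,y).
\]
Hence $\langle d,v\rangle^2\le2D_f(x,y)\|v\|_M^2$. For the second claim, exchange $x$ and $y$ and average.
\end{proof}

\begin{definition}[Spectral indices]
For $\nu>0$, let
\[
n_M(\nu)=\min\Big\{n\in\mathbb N^*:\ \sum_{i\ge1}\log_+\frac{\lambda_i}{\nu n^2}\le n\Big\},\qquad
\chi_M(\nu)=\min\{i\in\mathbb N^*:\ \lambda_i\le\nu i^2\}.
\]
\end{definition}

The first index governs our upper bound and the second our lower bound.

\begin{lemma}\label{lem:index}
The function $n_M$ is non-increasing, equals $1$ for $\nu\ge L$, and satisfies $n_M(\nu/25)\le5n_M(\nu)$. Moreover:
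\begin{enumerate}
\item[(i)] $n_M(\nu)\le1+\sqrt{\lambda_{k+1}/\nu}+k\log_+(L/\nu)$ for every integer $k\ge0$;
\item[(ii)] $n_M(\nu)\le1+(\tr M/\nu)^{1/3}$;
\item[(iii)] if $\alpha>0$ and $\lambda_i\le Li^{-\alpha}$ for all $i$, then $n_M(\nu)\le1+\max(1,\alpha)(L/\nu)^{1/(2+\alpha)}$;
\item[(iv)] $\frac12\chi_M(\nu)\le n_M(\nu)\le\chi_M(\nu)\,(1+\log_+(L/\nu))$.
\end{enumerate}
\end{lemma}

\section{The Twin-Ellipsoid method}

Like Free-FISTA, the method restarts an inner routine whose length is set by an integer $n$, and doubles $n$ when it proves too small. Sections~\ref{sec:bt} and~\ref{sec:twin} build the inner routine. Section~\ref{sec:restart} describes the restarts, and Section~\ref{sec:main} states the results. Proofs not given in the text, including that of Lemma~\ref{lem:index}, are in Appendix~\ref{app}.

\subsection{Matrix backtracking}\label{sec:bt}

Given $A>0$, a matrix $H\succeq I$ and two points $p,p'$, we test the descent condition
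\begin{equation}\label{eq:test}
D_f(p',p)\le\frac A4\|p'-p\|_H^2 .
\end{equation}
If it fails, we enlarge $H$ only along $d=\nabla f(p')-\nabla f(p)$:
\begin{equation}\label{eq:update}
H^+=H+\frac4A\,\frac{dd^\top}{\langle d,p'-p\rangle}.
\end{equation}
This is the positive term of the BFGS formula. Counting updates through determinants is a classical device of quasi-Newton analysis \cite{BN}.

\begin{lemma}\label{lem:bt}
If $\mathcal H_M$ holds and \eqref{eq:test} fails, then $\det H^+\ge2\det H$ and $0\preceq H^+-H\preceq\frac4AM$.
\end{lemma}

\begin{proof}
Let $e=p'-p$. Then $\langle d,e\rangle\ge D_f(p',p)>\frac A4\|e\|_H^2$. By Cauchy--Schwarz,
\[
\frac{\det H^+}{\det H}=1+\frac{4\|d\|^2_{H^{-1}}}{A\langle d,e\rangle}\ge1+\frac{4\langle d,e\rangle}{A\|e\|_H^2}\ge2 .
\]
The second claim follows from Lemma~\ref{lem:coco}.
\end{proof}

\subsection{Primal and dual ellipsoids}\label{sec:twin}

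For $\Sigma\succ0$, let $\E(w,\Sigma)=\{v:\|v-w\|_{\Sigma^{-1}}\le1\}$. This ellipsoid lies in the half-space $\{\langle a,\cdot\rangle\le\beta\}$ if and only if $\beta-\langle a,w\rangle\ge\|a\|_\Sigma$. The next lemma is a regularized version of the inequality behind the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh \cite{TKE,Kha}. Its proof adapts their idea of comparing with an intermediate ellipsoid.

\begin{lemma}\label{lem:cut}
Let $K$ be a polyhedron, let $G\succeq0$, and let $\psi$ be a function such that $\psi-\|\cdot\|_G^2$ is convex. Suppose that $(w,\Sigma)$ minimizes
\[
J(w,\Sigma)=\psi(w)+\tr(G\Sigma)-\log\det\Sigma
\]
subject to $\E(w,\Sigma)\subset K$. Then for every ellipsoid $\E(w',\Sigma')\subset K$:
\begin{enumerate}
\item[(i)] $J(w',\Sigma')\ge J(w,\Sigma)+\frac12\|w'-w\|_G^2$;
\item[(ii)] if $w\notin\E(w',\Sigma')$, then $J(w',\Sigma')\ge J(w,\Sigma)+\frac15$.
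\end{enumerate}
\end{lemma}

In the rest of this subsection the problem is normalized so that $f(0)=h(0)=0$. We fix an integer $n\ge1$ and put $A=30n$. For $N\times N$ matrices $H,\Gamma\succ0$, let
\[
V_H(\Gamma)=\tr(H^{-1}\Gamma)-\log\det(H^{-1}\Gamma)-N\ \ge0 .
\]

\subsubsection{The primal ellipsoid}

As in accelerated level methods \cite{Lan}, we keep a finite set $\mathcal L$ of affine minorants of $F$. It defines the polyhedron
\[
Q=\big\{v:\ \ell(v)\le-5+\tfrac14\|\nabla\ell\|^2_{H^{-1}}\ \text{ for all }\ell\in\mathcal L\big\},
\]
which shrinks when $\mathcal L$ or $H$ grows. The primal problem is
\begin{equation}\label{eq:P}
\min\big\{\|z\|^2+V_I(\Gamma):\ \E(z,\Gamma)\subset Q\big\}.\tag{P}
\end{equation}

\subsubsection{The dual ellipsoid}

We also keep a finite set $\mathcal U$ of pairs $(u,z)$, where $u$ is the output of a proximal step made while the primal center was $z$. It defines a minorant of $s\mapsto h^*(-s)$, namely
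\[
\Psi(s)=\max_{(u,z)\in\mathcal U}\big\{-\langle s,u\rangle-h(u)-\tfrac12\|u-z\|^2\big\}.
\]
Given two points $x,y$, we model the conjugate of $f$ by $q=\max(q_x,q_y)$, where
\[
a_p(s)=\langle s,p\rangle-f(p),\qquad q_p(s)=a_p(s)+\frac1A\|s-\nabla f(p)\|^2_{H^{-1}} .
\]
Every positive definite matrix of size $N+1$ can be written uniquely as
\[
\Sigma=\begin{pmatrix}\Gamma&\Gamma b\\ b^\top\Gamma&\|b\|_\Gamma^2+\gamma^2\end{pmatrix},\qquad\Gamma\succ0,\quad b\in\R^N,\quad\gamma>0,
\]
and then $\det\Sigma=\gamma^2\det\Gamma$. We set $W_H(\Sigma)=V_H(\Gamma)-2\log\gamma$. A triple $(s,t,\Sigma)$ is called \emph{admissible} if $\E((s,t),\Sigma)\subset\epi\Psi$, that is, if
\begin{equation}\label{eq:adm}
t+\langle s,u\rangle+h(u)+\tfrac12\|u-z\|^2\ge\sqrt{\|u+b\|_\Gamma^2+\gamma^2}\qquad\text{for all }(u,z)\in\mathcal U.
\end{equation}
The dual problem is
\begin{equation}\label{eq:D}
\min\big\{A\,(q(s)+t)+W_H(\Sigma):\ (s,t,\Sigma)\text{ admissible}\big\}.\tag{D}
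\end{equation}

Up to additive constants, \eqref{eq:P} and \eqref{eq:D} have the form of Lemma~\ref{lem:cut}, with $G=I$ and $G=\diag(H^{-1},0)$ respectively. Both are convex in the center and the square root of the matrix, and both involve only stored data. Since $q$ is finite and convex, the optimality condition at a solution $(s^+,t^+,\Sigma^+)$ of \eqref{eq:D} provides a point $x^+\in\partial q(s^+)$ such that
\begin{equation}\label{eq:xplus}
(s^+,t^+,\Sigma^+)\ \text{ minimizes }\ A\,(\langle s,x^+\rangle+t)+W_H(\Sigma)\ \text{ over admissible triples.}
\end{equation}

\begin{algorithm}[ht]
\caption{Inner routine \texttt{TWIN}$(f,h,n)$, for $f(0)=h(0)=0$}\label{alg:inner}
Set $A=30n$, $x=0$, $\phi=0$, $H=I$, $\mathcal L=\emptyset$, $\mathcal U=\{(0,0)\}$. Repeat:
\begin{enumerate}
\item If $\log\det H>2n$, return \textsc{overflow}. If no $v$ with $\|v\|^2\le n$ satisfies $\ell(v)\le-6$ for all $\ell\in\mathcal L$, return \textsc{flat}.
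\item Solve \eqref{eq:P}, with center $z$. Set $y=x+(z-x)/A$.
\item Solve \eqref{eq:D}, with center $(s,t)$. Set $u=\prox_h(z-s)$ and add $(u,z)$ to $\mathcal U$.
\item Solve \eqref{eq:D} again, with center $(s^+,t^+)$ and value $\Phi^+$. For $p\in\{x,y\}$, set
\[p'=\nabla q_p(s^+)=p+\tfrac2AH^{-1}(s^+-\nabla f(p)).\]
\item Perform the first of the following steps that applies.
\begin{itemize}
\item \emph{Cut step.} If $\Phi^+<\phi+\frac15$, add to $\mathcal L$ the function
\[\ell(v)=f(y)+\langle\nabla f(y),v-y\rangle+h(u)+\langle z-s-u,v-u\rangle.\]
\item \emph{Metric step.} If \eqref{eq:test} fails for some $p\in\{x,y\}$, update $H$ by \eqref{eq:update} for one such $p$.
\item \emph{Move.} Set $x\leftarrow x^+$, given by \eqref{eq:xplus}, and $\phi\leftarrow\Phi^+$. If $\phi\ge4A$, return \textsc{descent} and $x$.
\end{itemize}
\end{enumerate}
\end{algorithm}

The routine is given in Algorithm~\ref{alg:inner}. Its third line is a Forward-Backward step in which the dual center $s$ stands in for the gradient. An iteration makes one proximal call and at most four gradient calls, at $x$, $y$, $x'$ and $y'$. The following proposition is the core of the paper. It does not use quadratic growth.

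\begin{proposition}\label{prop:inner}
Let $F$ satisfy $\mathcal H_M$, with $f(0)=h(0)=0$. Algorithm~\ref{alg:inner} is well defined and stops within $620n$ iterations. Moreover:
\begin{enumerate}
\item[(i)] if it returns \textsc{descent}, then $F(x)\le-1$ and $\|x\|\le4\sqrt{n|F(x)|}$;
\item[(ii)] if it returns \textsc{flat}, then $F(v)\ge-6$ whenever $\|v\|^2\le n$;
\item[(iii)] if it returns \textsc{overflow}, then $\sum_i\log_+(\lambda_i/n)>n$.
\end{enumerate}
\end{proposition}

\subsection{Adaptive restarting}\label{sec:restart}

\subsubsection{The stopping criterion}

We keep the exit test of \cite{Free}. A scalar $\hat L$ is initialized at an arbitrary $L_0>0$. Given $p\in\dom h$, the routine $\texttt{FB}(p)$ doubles $\hat L$ as many times as needed for $p^+=T_{1/\hat L}(p)$ to satisfy $D_f(p^+,p)\le\frac{\hat L}2\|p^+-p\|^2$, and returns $p^+$. If $\|g_{1/\hat L}(p)\|\le\varepsilon$, the whole method stops. At all times,
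\[
\hat L\le\bar L:=\max(L_0,2L).
\]

\begin{lemma}\label{lem:fb}
Let $F$ satisfy $\mathcal H_M$ and $\mathcal G^2_\mu$, and let $p^+=\texttt{FB}(p)$. The vector $\xi=g_{1/\hat L}(p)+\nabla f(p^+)-\nabla f(p)$ belongs to $\partial F(p^+)$, and
\[
\|g_{1/\hat L}(p)\|^2\le2\hat L\,(F(p)-F(p^+)),\qquad
\frac\mu2(F(p^+)-F^*)\le\|\xi\|^2\le6\bar L\,(F(p)-F(p^+)).
\]
\end{lemma}

\subsubsection{Estimating the geometric parameters}

A restart from a point $r$ uses a target decrease $\Delta>0$, a guess $\nu>0$ of $\mu$, and the integer $n$. It applies Algorithm~\ref{alg:inner} to
\begin{equation}\label{eq:scale}
\tilde f(x)=\frac{f(r+\sigma x)-f(r)}\Delta,\qquad\tilde h(x)=\frac{h(r+\sigma x)-h(r)}\Delta,\qquad\sigma=\sqrt{\frac\Delta{\nu n}} .
\end{equation}
We have $r+\sigma\prox_{\tilde h}(v)=\prox_{h/(\nu n)}(r+\sigma v)$, so one rescaled oracle call is one original call. The function $\tilde f+\tilde h$ satisfies $\mathcal H_{M/(\nu n)}$. By Proposition~\ref{prop:inner}, the three outcomes mean
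\begin{equation}\label{eq:outcomes}
\begin{aligned}
&\textsc{descent}:&&F(r+\sigma x)\le F(r)-\Delta,\\
&\textsc{flat}:&&F(v)\ge F(r)-6\Delta\quad\text{whenever }\|v-r\|^2\le\Delta/\nu,\\
&\textsc{overflow}:&&n<n_M(\nu).
\end{aligned}
\end{equation}
We therefore double $n$ after \textsc{overflow} and halve $\Delta$ after \textsc{flat}. The guess $\nu$ is lowered when more descents occur than it predicts, in the guess-and-check spirit of \cite{Nes13,FQ}.

\subsection{Structure and convergence results}\label{sec:main}

The complete method is Algorithm~\ref{alg:outer}.

\begin{algorithm}[ht]
\caption{The Twin-Ellipsoid method}\label{alg:outer}
\textbf{Require:} $r_0\in\dom h$, $L_0>0$, $\varepsilon\ge0$. Any call to \texttt{FB} may stop the method.

Set $r'=\texttt{FB}(r_0)$, with $\xi\in\partial F(r')$ as in Lemma~\ref{lem:fb}, and $r_1=\texttt{FB}(r')$.

Set $\Delta=F(r')-F(r_1)$, $\nu=\|\xi\|^2/\Delta$, $n=1$, $c=0$. For $j=1,2,\dots$:
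\begin{enumerate}
\item Set $p=r_j$ and run $\texttt{TWIN}(\tilde f,\tilde h,n)$, with $r=r_j$ in \eqref{eq:scale}.
\item On \textsc{overflow}, set $n\leftarrow2n$.

On \textsc{flat}, set $(\Delta,c)\leftarrow(\Delta/2,0)$.

On \textsc{descent}, set $p\leftarrow r_j+\sigma x$ and $c\leftarrow c+1$; if now $c=13$, set $(\Delta,\nu,c)\leftarrow(2\Delta,\nu/2,0)$.
\item Set $r_{j+1}=\texttt{FB}(p)$.
\end{enumerate}
\end{algorithm}

The cost of finding the right scales does not depend on the accuracy. It is measured by
\[
B=B_0+\log_+\frac{\bar L}\mu+\log\frac{\bar L}{L_0},\qquad B_0=\sum_{i\ge1}\big(n_M(2^i\mu)-1\big).
\]
Summing the bounds of Lemma~\ref{lem:index} gives
\begin{equation}\label{eq:B0}
B_0\le\min\Big\{3\sqrt{L/\mu},\ \ 4(\tr M/\mu)^{1/3},\ \ 2n_M(\mu)\log_+(L/\mu)\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $F$ satisfy $\mathcal H_M$ and $\mathcal G^2_\mu$, and for $\eta>0$ put
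\[
\mathcal T(\eta)=C\left[n_M(\mu)\left(1+\log_+\frac{F(r_0)-F^*}\eta\right)+B\right].
\]
Count all oracle calls of Algorithm~\ref{alg:outer}: gradients, proximal steps and backtracking trials.
\begin{enumerate}
\item[(i)] Within $\mathcal T(\eta)$ calls, the method has stopped or has produced $r_j$ with $F(r_j)-F^*\le\eta$.
\item[(ii)] If $\varepsilon>0$, the exit condition $\|g_{1/\hat L}(p)\|\le\varepsilon$ is met within $\mathcal T(\varepsilon^2/(2\bar L))$ calls.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $F$ be as above and let $\varepsilon=0$. Either the method stops at a minimizer, or
\[
F(r_j)-F^*=\mathcal O\left(e^{-T_j/(C\,n_M(\mu))}\right),
\]
where $T_j$ is the number of oracle calls made to obtain $r_j$. In the latter case $\sum_j\|r_{j+1}-r_j\|<\infty$, and $(r_j)$ converges to a minimizer.
\end{corollary}

To compare with \cite{Free}, take $L_0\le2L$ and $\mu\le L$. By Lemma~\ref{lem:index}(i) with $k=0$ and \eqref{eq:B0}, Theorem~\ref{thm:main} contains \eqref{eq:free}, up to the term $\log(\bar L/L_0)$. That term counts rejected backtracking trials, which \eqref{eq:free} leaves out. The same run also satisfies \eqref{eq:free} with $(\tr M/\mu)^{1/3}$ in place of $\sqrt{L/\mu}$. Each outlying eigenvalue adds only $\log(L/\mu)$ to the coefficient of $\log(1/\varepsilon^2)$.

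The next result shows that little more can be gained, even if $M$, $\mu$ and $h$ are known and proximal steps are free.

\begin{theorem}\label{thm:lower}
Let $M\succeq0$ and $\mu>0$ satisfy $\chi:=\chi_M(\mu)\ge18$. There is a cube whose indicator function $h$ has the following property. Consider any deterministic rule that generates $x_0=0,x_1,x_2,\dots$ from the values and gradients of $f$ at the earlier points. Then there is $f$ such that $F=f+h$ satisfies $\mathcal H_M$ and $\mathcal G^2_\mu$, and
\[
F(x_T)-F^*\ge\tfrac14e^{-142\,T/\chi}\,(F(x_0)-F^*)>0\qquad\text{for all }T\ge0.
\]
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:index}(iv), the exponents in Corollary~\ref{cor:rate} and Theorem~\ref{thm:lower} differ by a factor $\mathcal O(1+\log_+(L/\mu))$. We do not close this gap for all spectra. If $\lambda_i=Li^{-\alpha}$ for $i\le N$ and $N\ge(L/\mu)^{1/(2+\alpha)}$, then $\chi=\lceil(L/\mu)^{1/(2+\alpha)}\rceil$. By Lemma~\ref{lem:index}(iii), the gap is then a constant depending only on $\alpha$.
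\end{remark}

\section{Examples}

We evaluate the bound on three problems of the kind considered in \cite{Free}. These are worst-case oracle counts. We report no experiments and make no claim about running time.

\subsection{Logistic regression with $\ell^2$-$\ell^1$ regularization}

Let $f(x)=\frac1m\sum_{j=1}^m\log(1+e^{-\langle d_j,x\rangle})+\frac\mu2\|x\|^2$ with $\|d_j\|\le1$, and let $h$ be a non-negative multiple of $\|\cdot\|_1$. We may take $M=\mu I+\frac1{4m}\sum_jd_jd_j^\top$. Since $\log_+\frac{\lambda_i}{\mu n^2}\le\frac{\lambda_i-\mu}{\mu n^2}$ for $i\le N$, and $\lambda_{m+1}\le\mu$, we get
\[
n_M(\mu)\le\min\big\{1+(4\mu)^{-1/3},\ 2+m\log(L/\mu)\big\}
\]
in any dimension. The factor in \eqref{eq:free} can be of order $\mu^{-1/2}$.

\subsection{Image inpainting}

Here $f(x)=\frac12\|Px-y\|^2$, where $P$ is the projection onto the observed pixels. The matrix $M=P$ has a flat non-zero spectrum. If the number of observed pixels exceeds $\sqrt{L/\mu}$, then $n_M(\mu)$ is of order $\sqrt{L/\mu}$ and we obtain no gain.

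\subsection{Image deblurring and super-resolution}

Let $f(x)=\sum_j\theta_j((Kx)_j)$, where $K$ is a blur, possibly followed by down-sampling, and each $\theta_j$ is convex with a $1$-Lipschitz derivative. Then $M=K^\top K$ is admissible. Let $h$ be any regularizer for which $\mathcal G^2_\mu$ holds, with $\mu\le L$. A decay $\lambda_i\le Li^{-2}$ gives $n_M(\mu)=\mathcal O((L/\mu)^{1/4})$. A decay $\lambda_i\le Le^{-(i-1)/\beta}$ leaves at most $1+\beta\log(L/\mu)$ eigenvalues above $\mu$, so that
\[
n_M(\mu)\le1+\log(L/\mu)+\beta\log^2(L/\mu).
\]

\appendix
\section{Proofs of the main results}\label{app}

\subsection{Proof of Lemma~\ref{lem:index}}

The inequality defining $n_M(\nu)$ remains true when $n$ or $\nu$ increases, and when $(\nu,n)$ is replaced by $(\nu/25,5n)$. It holds for $n=1$ if $\nu\ge L$. This proves the first sentence. For (i)--(iii), we check that it holds when $n$ is the integer part of the claimed bound.

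In (i), the terms with $i>k$ vanish and the others are at most $\log_+(L/\nu)$. In (ii), the sum is at most $\tr M/(\nu n^2)\le n$. In (iii), put $\kappa=(L/\nu)^{1/(2+\alpha)}\le n$. The sum is then at most
\[
\alpha\sum_i\log_+(\kappa/i)\le\alpha\int_0^\kappa\log(\kappa/t)\,dt=\alpha\kappa\le n.
\]

For the upper bound in (iv), take $n=\chi_M(\nu)\max(1,\lceil\log_+(L/\nu)\rceil)$ and note that the terms with $i\ge\chi_M(\nu)$ vanish. For the lower bound, let $n=n_M(\nu)$. The $n$-th term of the sum is at most $1$, so $\lambda_{2n}\le\lambda_n\le e\nu n^2\le\nu(2n)^2$. \qed

\subsection{Proof of Lemma~\ref{lem:cut}}

Write $\Sigma'=RR^\top$ and $\Sigma=R\Lambda^2R^\top$, with $R$ invertible and $\Lambda=\diag(d_i)\succ0$. Put
\[
\bar w=\frac{w+w'}2,\qquad e=\frac{w'-w}2,\qquad\Sigma_1=R\Big(\frac{I+\Lambda}2\Big)^2R^\top,\qquad\Sigma_2=R\Lambda R^\top .
\]
Let $\langle a,\cdot\rangle\le\beta$ be a constraint of $K$. By the triangle inequality,
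\[
\|a\|_{\Sigma_1}\le\tfrac12(\|a\|_\Sigma+\|a\|_{\Sigma'})\le\beta-\langle a,\bar w\rangle.
\]
By Cauchy--Schwarz, $\|a\|^2_{\Sigma_2}\le\|a\|_\Sigma\|a\|_{\Sigma'}$, and therefore
\[
\|a\|^2_{\Sigma_2}+\langle a,e\rangle^2\le(\beta-\langle a,w\rangle)(\beta-\langle a,w'\rangle)+\langle a,e\rangle^2=(\beta-\langle a,\bar w\rangle)^2 .
\]
So $\E(\bar w,\Sigma_1)$ and $\E(\bar w,\Sigma_2+ee^\top)$ both lie in $K$.

We have $\Sigma_1,\Sigma_2\preceq\frac12(\Sigma+\Sigma')$ and $\psi(\bar w)\le\frac12(\psi(w)+\psi(w'))-\|e\|_G^2$. Write $J$ and $J'$ for the two values to be compared. Optimality of $J$ gives
\begin{align}
J&\le J(\bar w,\Sigma_1)\le\frac{J+J'}2-\|e\|_G^2-\sum_i\log\frac{(1+d_i)^2}{4d_i},\label{eq:c1}\\
J&\le J(\bar w,\Sigma_2+ee^\top)\le\frac{J+J'}2-\log\big(1+\|e\|^2_{\Sigma_2^{-1}}\big).\label{eq:c2}
\end{align}
In \eqref{eq:c2}, the term $\tr(Gee^\top)$ has cancelled against $-\|e\|_G^2$. The logarithms in \eqref{eq:c1} are non-negative, which proves (i).

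Now let $w\notin\E(w',\Sigma')$, so that $\|e\|^2_{\Sigma'^{-1}}>\frac14$. If some $d_i\ge2$, the sum in \eqref{eq:c1} is at least $\log\frac98$. Otherwise $\Sigma_2\preceq2\Sigma'$, and the logarithm in \eqref{eq:c2} is at least $\log\frac98$. In both cases $J'-J\ge2\log\frac98>\frac15$. \qed

\subsection{Sketch of the proof of Proposition~\ref{prop:inner}}

Each kind of step raises its own potential by a constant.
\begin{enumerate}
\item A metric step raises $\log\det H$, which line 1 limits to $2n$.
\item A cut step raises the value of \eqref{eq:P}, which is at most $3n$.
\item A move raises $\phi$, and the routine stops when $\phi\ge4A$.
\end{enumerate}
The main point is inequality \eqref{eq:key} below. It shows both that cut steps are effective and that a large $\phi$ forces a small $F(x)$. We obtain it from a dual ellipsoid that is shrunk only along the past primal centers. These centers form a path with short increments, so the shrinking costs only $\mathcal O(n)$ in log-volume, however many proximal calls have been made.

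\subsection{Proof of Proposition~\ref{prop:inner}}

\paragraph{Step 1: the routine is well defined, and (ii) holds.}
Since $z-s-u\in\partial h(u)$, every $\ell\in\mathcal L$ is a minorant of $F$. This gives (ii).

Consider an iteration that passes line 1. There is $v$ with $\|v\|^2\le n$ and $\ell(v)\le-6$ for all $\ell\in\mathcal L$. As $\|\nabla\ell\|_{H^{-1}}\le1+\frac14\|\nabla\ell\|^2_{H^{-1}}$, we have $\E(v,H^{-1})\subset Q$. Since $H\succeq I$, the value $\Theta$ of \eqref{eq:P} satisfies
\begin{equation}\label{eq:Theta}
0\le\Theta\le n+\log\det H\le3n .
\end{equation}
It is attained because the objective has compact sublevel sets. The center $z$ is unique by Lemma~\ref{lem:cut}(i).

Problem \eqref{eq:D} is feasible, as $t$ may be taken large. The pair $(0,0)$ in \eqref{eq:adm} gives $t\ge\gamma$ and $t\ge\|b\|_\Gamma$. The objective is thus at least $Aq(s)+V_H(\Gamma)+At-2\log t$. On a sublevel set, $s$ and $t$ are therefore bounded and $\Gamma$ stays in a compact set of positive definite matrices. It follows that $b$ and $\gamma$ are bounded and that $\gamma$ stays away from $0$. So \eqref{eq:D} has a solution.

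\paragraph{Step 2: metric steps, and (iii).}
By Lemma~\ref{lem:bt}, an iteration that passes line 1 is preceded by at most $2n/\log2<3n$ metric steps. There are thus at most $3n$ in total.

Let $\bar M$ have the eigenvectors of $M$ and the eigenvalues $\max(1,\lambda_i/n)$. We have $H=I+\sum_kw_kw_k^\top$ with $w_kw_k^\top\preceq\frac4AM\preceq\frac2{15}\bar M$, so $\|w_k\|^2_{\bar M^{-1}}\le\frac2{15}$. By concavity of $\log\det$,
\[
\log\det H\le\log\det\Big(\bar M+\sum_kw_kw_k^\top\Big)\le\sum_i\log_+\frac{\lambda_i}n+\frac{2n}5 .
\]
This proves (iii).

\paragraph{Step 3: an invariant.}
We claim that at all times
\begin{equation}\label{eq:inv}
A\,(a_x(s)+t)+W_H(\Sigma)\ge\phi\qquad\text{for every admissible }(s,t,\Sigma).
\end{equation}
Initially $a_x=0$, and the left side is at least $A\gamma-2\log\gamma\ge0$. Adding a pair to $\mathcal U$ only removes admissible triples.

Consider a metric step $H\to H^+$ and an admissible triple. Let $e_i$ and $e_i^+$ be the ordered eigenvalues of $H^{-1}\Gamma$ and $(H^+)^{-1}\Gamma$. By Courant--Fischer, $e_i\ge e_i^+$. Define $\Gamma'\preceq\Gamma$ by replacing each eigenvalue $e_i$ of $H^{-1/2}\Gamma H^{-1/2}$ with $\min(1,e_i)$. The function $\zeta(e)=e-1-\log e$ is non-negative, decreasing on $(0,1]$ and zero at $1$. Hence
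\[
V_H(\Gamma')=\sum_i\zeta(\min(1,e_i))\le\sum_i\zeta(e_i^+)=V_{H^+}(\Gamma).
\]
Replacing $\Gamma$ by $\Gamma'$, with $s,t,b,\gamma$ unchanged, preserves \eqref{eq:adm}. So \eqref{eq:inv} for $H$ implies \eqref{eq:inv} for $H^+$.

Consider a move. For $p\in\{x,y\}$, test \eqref{eq:test} reads $D_f(p',p)\le\frac1A\|s^+-\nabla f(p)\|^2_{H^{-1}}$. Therefore
\[
a_{p'}(s^+)=a_p(s^+)+\frac2A\|s^+-\nabla f(p)\|^2_{H^{-1}}-D_f(p',p)\ge q_p(s^+).
\]
The point $x^+\in\partial q(s^+)$ is a convex combination of those $p'$ for which $q_p(s^+)=q(s^+)$. As $p\mapsto a_p(s^+)$ is concave, we get $a_{x^+}(s^+)\ge q(s^+)$. By \eqref{eq:xplus}, every admissible triple then satisfies
\[
A(a_{x^+}(s)+t)+W_H(\Sigma)\ge A(a_{x^+}(s^+)+t^+)+W_H(\Sigma^+)\ge\Phi^+ .
\]
This proves \eqref{eq:inv}.

\medskip

In Steps 4 and 5 we show by induction that \emph{every cut step removes its center $z$ from $Q$}. Fix an iteration that passes line 1, and assume that this holds for all earlier iterations.

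\paragraph{Step 4: a large admissible ellipsoid.}
The set $Q$ only shrinks. By Lemma~\ref{lem:cut}(ii) and \eqref{eq:Theta}, at most $15n$ cut steps have occurred. The primal center changes only after a cut or metric step. Its successive values, up to and including the current one, thus form a list $z^1=0,z^2,\dots,z^m$ with $m\le1+15n+(3n-1)=18n$. By Lemma~\ref{lem:cut}(i) and \eqref{eq:Theta},
\[
\sum_{i<m}\|z^{i+1}-z^i\|^2\le6n .
\]
Let $Z$ be the matrix with columns $z^i$. Let $U$ be the $m\times m$ matrix with $1$ on the diagonal, $-1$ just above it and $0$ elsewhere. Then $\det U=1$ and $U^\top U\preceq4I$. The columns of $Y=ZU$ are $0$ and the increments $z^{i+1}-z^i$. Therefore
\[
\det(I+ZZ^\top)=\det(I+Z^\top Z)=\det(U^\top U+Y^\top Y)\le4^m\exp\big(\tfrac14\tr Y^\top Y\big)\le e^{27n}.
\]
Put $\Gamma_0=(I+ZZ^\top)^{-1}$. Since $\Gamma_0\preceq I\preceq H$,
\[
V_H(\Gamma_0)\le\log\det H+27n\le A .
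\]
Moreover $\|z^i\|_{\Gamma_0}\le1$ for all $i$. The second component of each pair $(u,z)\in\mathcal U$ is one of the $z^i$, so
\[
\sqrt{\|u\|^2_{\Gamma_0}+1}\le\sqrt2+\|u-z\|\le2+\tfrac12\|u-z\|^2 .
\]
By \eqref{eq:adm}, the triple $(s,\Psi(s)+2,\diag(\Gamma_0,1))$ is admissible for every $s$. Now \eqref{eq:inv} gives
\begin{equation}\label{eq:key}
a_x(s)+\Psi(s)\ge\frac\phi A-3\qquad\text{for all }s\in\R^N .
\end{equation}
This holds both before and after the update of $\mathcal U$ in line 3. If the iteration is a move, it also holds for the new $(x,\phi)$, because $H$ is unchanged.

\paragraph{Step 5: a cut step removes $z$.}
Suppose that the iteration is a cut step. Let $(s,t,\Sigma)$ and $\Phi$ be the solution and the value of \eqref{eq:D} in line 3. Put $\delta=A(q(s)-a_x(s))\ge0$. By \eqref{eq:inv},
\begin{equation}\label{eq:sandwich}
\phi+\delta\le\Phi\le\Phi^+<\phi+\tfrac15 .
\end{equation}
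In particular $\delta<\frac15$ and $\Phi^+<\Phi+\frac15$. By Lemma~\ref{lem:cut}(ii), the point $(s,t)$ lies in the ellipsoid found in line 4. It therefore satisfies the new constraint:
\begin{equation}\label{eq:hpart}
h(u)+\langle s,u\rangle+\tfrac12\|u-z\|^2\ge-t .
\end{equation}

Next we bound $\vartheta=a_x(s)+t-\phi/A$. With $\Psi$ taken before the update, \eqref{eq:adm} and \eqref{eq:key} give $\gamma\le t-\Psi(s)\le\vartheta+3$. From \eqref{eq:sandwich} and $V_H\ge0$ we obtain
\[
A\vartheta<\tfrac15+2\log\gamma\le\tfrac15+2(\vartheta+2).
\]
Since $A\ge30$, it follows that $\vartheta<\frac15$. As $\phi<4A$,
\begin{equation}\label{eq:level}
a_x(s)+t+\delta<5 .
\end{equation}

Consider the affine function $k(v)=f(y)+\langle\nabla f(y),v-y\rangle-\langle s,v\rangle$. We have $k(y)=-a_y(s)$, and $k(x)\le-a_x(s)$ by convexity. Since $z=Ay-(A-1)x$,
\begin{equation}\label{eq:fpart}
k(z)\ge-a_x(s)-A\big(a_y(s)-a_x(s)\big)\ge-a_x(s)-\delta+\|s-\nabla f(y)\|^2_{H^{-1}},
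\end{equation}
where the last step uses $q_y\le q$. The new minorant satisfies
\[
\ell(z)=k(z)+h(u)+\langle s,u\rangle+\|z-u\|^2,\qquad\nabla\ell=(\nabla f(y)-s)+(z-u).
\]
Combining \eqref{eq:hpart}, \eqref{eq:level} and \eqref{eq:fpart}, and using $H\succeq I$, we get
\[
\ell(z)>-5+\|s-\nabla f(y)\|^2_{H^{-1}}+\tfrac12\|z-u\|^2\ge-5+\tfrac14\|\nabla\ell\|^2_{H^{-1}} .
\]
So $z$ is removed from $Q$, and the induction is complete.

\paragraph{Step 6: conclusion.}
There are at most $15n+1$ cut steps and $3n$ metric steps. Each move raises $\phi$ by at least $\frac15$, so there are at most $20A=600n$ moves. With a last pass through line 1, this makes at most $620n$ iterations.

On \textsc{descent} we have $\phi\ge4A$, and \eqref{eq:key} gives $\inf_s(a_x+\Psi)(s)\ge1$. By linear programming duality, there are convex weights $\omega_i$ on the pairs $(u_i,z_i)\in\mathcal U$ such that
\[
x=\sum_i\omega_iu_i,\qquad f(x)+\sum_i\omega_i\big(h(u_i)+\tfrac12\|u_i-z_i\|^2\big)\le-1 .
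\]
With $\bar z=\sum_i\omega_iz_i$, convexity yields $F(x)+\frac12\|x-\bar z\|^2\le-1$. Also $\|\bar z\|^2\le3n$ by \eqref{eq:Theta}. Hence $F(x)\le-1$ and $\|x\|\le\sqrt{3n}+\sqrt{2|F(x)|}\le4\sqrt{n|F(x)|}$. This proves (i). \qed

\subsection{Proof of Lemma~\ref{lem:fb}}

Write $g=g_{1/\hat L}(p)$. By definition of the proximal operator, $g-\nabla f(p)\in\partial h(p^+)$. Hence $\xi\in\partial F(p^+)$, and
\[
F(p)-F(p^+)\ge\langle g,p-p^+\rangle-D_f(p^+,p)\ge\|g\|^2/(2\hat L).
\]
By Lemma~\ref{lem:coco}, $\|\nabla f(p^+)-\nabla f(p)\|^2\le2LD_f(p^+,p)\le L\|g\|^2/\hat L$. Thus
\[
\|\xi\|^2\le2(1+L/\hat L)\|g\|^2\le4(\hat L+L)(F(p)-F(p^+))\le6\bar L\,(F(p)-F(p^+)).
\]
Finally, $F(p^+)-F^*\le\|\xi\|\,d(p^+,X^*)\le\|\xi\|\sqrt{2(F(p^+)-F^*)/\mu}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that the two initial calls to \texttt{FB} do not stop the method. The initial $\Delta$ is then positive. Let $(\Delta_j,\nu_j,n_j)$ be the parameters at the start of restart $j$, and let $e_j=F(r_j)-F^*$. The sequences $(e_j)$ and $(\nu_j)$ are non-increasing.

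\paragraph{Step 1: invariants.}
We claim that, for all $j\ge1$,
\begin{equation}\label{eq:outer}
e_j\le12\Delta_j\max\Big(1,\frac{12\nu_j}\mu\Big),\qquad\nu_j>\frac\mu{24},\qquad\Delta_j\le e_0,\qquad n_j\le2n_M(\nu_j).
\end{equation}
For $j=1$, Lemma~\ref{lem:fb} gives $\max(e_1,\Delta_1)\le F(r')-F^*\le2\nu_1\Delta_1/\mu$. Also $F(r')-F^*\le e_0$ and $n_1=1$, so the claim holds. We now check each change of parameters, using \eqref{eq:outcomes}.

After \textsc{overflow}, $n_{j+1}=2n_j<2n_M(\nu_j)$.

After \textsc{flat}, put $R=\sqrt{\Delta_j/\nu_j}$. Convexity along the segment from $r_j$ to its projection on $X^*$ gives $e_j\le6\Delta_j\max(1,d(r_j,X^*)/R)$. With $d(r_j,X^*)^2\le2e_j/\mu$, this yields $e_j\le6\Delta_j\max(1,12\nu_j/\mu)$. The first inequality of \eqref{eq:outer} thus survives the halving of $\Delta$.

Suppose that $c$ reaches $13$. Then $F$ has decreased by at least $13\Delta_j$ since $(\Delta,\nu)$ was last set. Hence $13\Delta_j\le e_0$ and $13\Delta_j\le12\Delta_j\max(1,12\nu_j/\mu)$, which forces $\nu_j>\mu/12$. So $\Delta_{j+1}\le e_0$ and $\nu_{j+1}>\mu/24$. The right sides of the first and last inequalities do not decrease. This proves \eqref{eq:outer}.

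By Lemma~\ref{lem:index}, it follows that $n_j\le10\,n_M(\mu)$ for all $j$.

\paragraph{Step 2: counting restarts.}
Call restart $j$ \emph{active} if $e_j>\eta$. Suppose that $e_1>\eta$, since otherwise no restart is active, and put $E=\log_2(e_0/\eta)$. By \eqref{eq:outer}, an active restart satisfies $\nu_j\Delta_j>\mu\eta/288$.

For $i\ge0$, let $m_i$ be the number of active restarts that have $\nu_j\le2^i\mu$ and do not overflow. The active restarts with $\nu_j\le2^i\mu$ are consecutive, and the first has $\nu_j\Delta_j\le2^i\mu e_0$. A \textsc{flat} outcome halves $\nu\Delta$, and nothing else changes this product. Between the first and the last of these restarts there are thus at most $i+E+\log_2288$ halvings of $\Delta$. There are also at most $i+\log_224$ halvings of $\nu$. While $(\Delta,\nu)$ is constant, at most $13$ restarts do not overflow. Therefore
\begin{equation}\label{eq:count}
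m_i\le13\,(14+2i+E).
\end{equation}

Lemma~\ref{lem:fb}, applied to the two initial steps, gives $\nu_1\Delta_1\le6\bar Le_0$ and $\Delta_1\ge\mu\eta/(12\bar L)$. Hence $\nu_1/\mu\le72(\bar L/\mu)^2e_0/\eta$. So $\nu_1\le2^{i_*}\mu$ for an integer $i_*$ with $0\le i_*\le8+E+3\log_+(\bar L/\mu)$.

\paragraph{Step 3: counting oracle calls.}
Let $i\ge0$ be the least integer with $\nu_j\le2^i\mu$. Then $\nu_j>2^i\mu/24$, so $n_j\le10\,n_M(2^i\mu)$. The numbers $n_M(2^i\mu)$ do not increase with $i$. Put $m_{-1}=0$. By summation by parts and \eqref{eq:count}, the sum of the $n_j$ over active restarts that do not overflow is at most
\begin{align*}
10\sum_{i=0}^{i_*}n_M(2^i\mu)(m_i-m_{i-1})
&\le130\Big[(14+E)\,n_M(\mu)+2\sum_{i=1}^{i_*}n_M(2^i\mu)\Big]\\
&\le130\big[(14+E)\,n_M(\mu)+2i_*+2B_0\big].
\end{align*}
The restarts that overflow have distinct powers of two as values of $n_j$, so they add at most $20\,n_M(\mu)$.

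By Proposition~\ref{prop:inner}, restart $j$ makes $\mathcal O(n_j)$ oracle calls, apart from the rejected trials of \texttt{FB}. There are at most $\log_2(\bar L/L_0)$ such trials in the whole run. The initialization and the active restarts therefore cost at most $\mathcal T(\eta)$ calls, for a suitable absolute constant $C$. This proves (i).

For (ii), take $\eta=\varepsilon^2/(2\bar L)$. The first restart that is not active costs $\mathcal O(n_M(\mu))$ further calls. It ends with $\texttt{FB}(p)$ at a point where $F(p)-F^*\le\eta$. By Lemma~\ref{lem:fb}, $\|g_{1/\hat L}(p)\|^2\le2\bar L\eta=\varepsilon^2$, and the method stops. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

If the method stops, then $g_{1/\hat L}(p)=0$ and $p\in X^*$. Otherwise $e_j>0$ for all $j$. For every $\eta<e_j$, Theorem~\ref{thm:main}(i) gives $T_j\le\mathcal T(\eta)$. Letting $\eta\to e_j$, we obtain
\[
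e_j\le e_0\exp\Big(1+\frac B{n_M(\mu)}-\frac{T_j}{C\,n_M(\mu)}\Big).
\]
Since $T_j\ge j$, the series $\sum_j\sqrt{e_j}$ converges. In restart $j$, Proposition~\ref{prop:inner}(i) and \eqref{eq:scale} give $\|p-r_j\|\le4\sqrt{e_j/\nu_j}\le4\sqrt{24e_j/\mu}$. Lemma~\ref{lem:fb} gives $\|r_{j+1}-p\|\le\sqrt{2e_j/L_0}$. So $(r_j)$ has finite length, and its limit is a minimizer by lower semicontinuity. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The construction combines a resisting oracle on nested cubes, after Nemirovski and Yudin \cite{NY}, with the smoothing of shifted maxima used by Guzm\'an and Nemirovski \cite{GN}.

Let $k=\lfloor(\chi-1)/17\rfloor\ge1$. Then $\chi\le34k$ and $\lambda_k\ge\lambda_{\chi-1}>\mu(\chi-1)^2\ge289\mu k^2$. Identify $\R^k$ with the span of $k$ leading orthonormal eigenvectors of $M$, and let $\Pi$ be the orthogonal projection onto it. Let $h$ be the indicator function of $[-2,2]^k\subset\R^k$.

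\paragraph{Step 1: a family of functions.}
Put $\rho_j=8^{-j}$ and $b^0=0$. For each level $j\ge0$, choose an ordering $i(j,0),\dots,i(j,k-1)$ of the coordinates and a point $b^{j+1}\in b^j+\{-\rho_j,\rho_j\}^k$. For $0\le m<k$, define the pieces
\[
\pi_{j,m}(v)=\rho_j\big|v_{i(j,m)}-b^{j+1}_{i(j,m)}\big|-\rho_j^2\Big(\frac14+\frac m{4k}\Big).
\]
Let $\varphi_j=\max_m\pi_{j,m}$ and $\varphi=\sup_j\varphi_j$. Then
\begin{equation}\label{eq:two}
\rho_j\|v-b^{j+1}\|_\infty-\tfrac12\rho_j^2\le\varphi_j(v)\le\rho_j\|v-b^{j+1}\|_\infty-\tfrac14\rho_j^2 .
\end{equation}
The points $b^j$ converge to some $b^\infty$ with $\|b^\infty\|_\infty\le\frac87$, and $\|b^l-b^{j+1}\|_\infty\le\rho_j/7$ for $j<l\le\infty$. Since $\varphi_j\to0$ pointwise, we have $\varphi\ge0$. By \eqref{eq:two}, $\varphi(b^\infty)=0$ and $\varphi(0)\le1$. For $l>j$, \eqref{eq:two} also gives $\varphi_l\le\frac18(\varphi_j+\frac9{14}\rho_j^2)$. Hence
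\begin{equation}\label{eq:dom}
\varphi_j(v)\ge\rho_j^2/8\quad\Longrightarrow\quad\varphi_l(v)\le\varphi_j(v)\ \text{ for all }l>j .
\end{equation}

Define
\[
\tilde\varphi(v)=\min_p\big\{\varphi(p)+32k\|p-v\|^2\big\},\qquad f(x)=\tfrac92k\mu\,\tilde\varphi(\Pi x).
\]
The Moreau envelope $\tilde\varphi$ is convex with a $64k$-Lipschitz gradient. Since $\frac92k\mu\cdot64k=288\mu k^2\le\lambda_k$, the function $F$ satisfies $\mathcal H_M$. We have $0\le\tilde\varphi\le\varphi$, so $F^*=F(b^\infty)=0$. As $\varphi_j$ is $\rho_j$-Lipschitz,
\begin{equation}\label{eq:env}
\tilde\varphi\ge\varphi_j-\rho_j^2/128 .
\end{equation}

Let $v\in[-2,2]^k$ with $d=\|v-b^\infty\|_\infty>0$. As $d<8$, there is $j\ge0$ with $d/8<\rho_j\le d$. By \eqref{eq:two} and \eqref{eq:env},
\[
\tilde\varphi(v)\ge\rho_jd-\tfrac23\rho_j^2\ge\frac{d^2}9\ge\frac{\|v-b^\infty\|^2}{9k}.
\]
So $F$ satisfies $\mathcal G^2_\mu$.

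\paragraph{Step 2: the resisting oracle.}
Write $T=jk+m$ with $0\le m<k$, and let $v=\Pi x_T$. Among the coordinates not yet used at level $j$, let $i=i(j,m)$ maximize $|v_i-b^j_i|$. Choose $b^{j+1}_i$ so that $|v_i-b_i^{j+1}|=|v_i-b^j_i|+\rho_j$. Whatever the later choices,
\begin{equation}\label{eq:resist}
\pi_{j,m}(v)\ge\tfrac12\rho_j^2,\qquad\pi_{j,m'}(v)\le\pi_{j,m}(v)-\frac{\rho_j^2}{4k}\quad\text{for }m'>m .
\end{equation}
Let $\hat\varphi\le\varphi$ be the maximum of $0$ and the pieces fixed so far. Let $p$ minimize $\hat\varphi+32k\|\cdot-v\|^2$. We claim that $\varphi(p)=\hat\varphi(p)$ for all later choices.

Suppose first that $\varphi_l(p)\ge0$ for some $l\le j-2$. By \eqref{eq:two}, $\|p-b^{l+1}\|_\infty\ge2\rho_{l+1}$. Hence $\|p-b^{l+2}\|_\infty\ge\rho_{l+1}$ and $\varphi_{l+1}(p)\ge\frac12\rho_{l+1}^2$. Level $l+1$ is already fixed, and by \eqref{eq:dom} it dominates all higher levels at $p$. The claim follows.

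Otherwise, the levels $l\le j-2$ are inactive near $p$, and $\hat\varphi$ is $8\rho_j$-Lipschitz there. Thus $\|p-v\|\le\rho_j/(8k)$, and each piece of level $j$ varies by at most $\rho_j^2/(8k)$ between $v$ and $p$. By \eqref{eq:resist}, $\pi_{j,m'}(p)\le\pi_{j,m}(p)$ for $m'>m$, and $\pi_{j,m}(p)\ge\frac38\rho_j^2$. The claim follows again from \eqref{eq:dom}.

Consequently $p$ also minimizes $\varphi+32k\|\cdot-v\|^2$. So $\tilde\varphi(v)$ and $\nabla\tilde\varphi(v)=64k(v-p)$ depend only on the pieces fixed so far, and all the answers are consistent with the final function $f$. By \eqref{eq:env} and \eqref{eq:resist}, $\tilde\varphi(\Pi x_T)\ge\frac14\,64^{-T/k}$ for all $T$, while $\tilde\varphi(0)\le1$. Since $k\ge\chi/34$ and $34\log64<142$, the theorem follows. \qed

\end{document}
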